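\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mS}{\mathbb{S}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\mZ}{\mathbb{Z}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}

\title{Generic optimality conditions on the unit sphere by linear algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of a theorem of Huang (Optimization Letters,
2023): when a generic homogeneous polynomial is minimized on the sphere, the
first and second order necessary conditions imply the second order sufficient
condition. The proof solves a triangular linear system, evaluates a
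$2\times2$ determinant and counts monomials. It places all exceptional
objectives in an algebraic hypersurface, and it uses neither the elimination
theorem nor Sard's theorem.
\end{abstract}

\section{Introduction}

Fix $n,d\geq1$, and let $\mR[x]_{=d}$ be the space of real forms (homogeneous
polynomials) of degree $d$ in $x=(x_1,\dots,x_n)$. For $f\in\mR[x]_{=d}$ we
study the problem
\begin{equation}\label{pop}
\left\{\begin{array}{rl}
\min & f(x)\\
\mathit{s.t.} & x\in\mS^{n-1}:=\{x\in\mR^n: x^Tx=1\}.
\end{array}\right.
\end{equation}

Nie \cite{Nie} showed that the classical optimality conditions hold for generic
polynomial optimization problems, and that in the archimedean case they force
finite convergence of the Moment-SOS hierarchy \cite{Las01}. His genericity
theorem does not cover \eqref{pop}, where the constraint is fixed and the
objective is homogeneous. Lasserre \cite{Lashom} asked whether, for generic $f$,
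the first and second order necessary conditions characterize the local
minimizers of \eqref{pop}. Huang \cite[Theorem 3.4]{Huang} proved that they do:
for $f$ outside an algebraic hypersurface, they imply the second order
sufficient condition.

We know of two earlier routes to this conclusion. Huang applies the projective
elimination theorem twice. To see that the resulting polynomial is nonzero, he
examines all complex critical points of a specially weighted diagonal form,
with separate arguments for $d=2$ and $d\neq2$. The other route is Morse theory.
Hu \cite[Theorem 4.5]{Hu} showed that almost every form of degree $d\geq3$ is a
Morse function on the sphere, by proving that the Veronese map is a local
diffeomorphism onto its image and invoking the genericity of Morse height
functions. Halaseh, Magron and Skomra \cite{HMS} use Morse theory to treat
products of spheres. These arguments rest on Sard's theorem and give an
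exceptional set of measure zero. Getting a hypersurface takes a further tool,
such as the theorem on parametric polynomial systems used for
\cite[Theorem 4.11]{Hu}.

In this note we obtain the hypersurface by linear algebra, for all $n$ and $d$
at once. We solve the first order condition for $n$ coefficients of $f$,
treating the critical point and its multiplier as free parameters. The $N$
coefficients of $f$ and the bordered Hessian determinant then become $N+1$
polynomials in $N$ variables. They must satisfy a polynomial relation, and its
lowest order coefficient with respect to the determinant is the equation we
want. The only example to check is one critical point of one monomial.

The ingredients have precedents. The reduction to a singular bordered Hessian
is Huang's, and we reprove it. Our parameters are a chart on the incidence
variety of forms and their eigenvectors, where dimension counts are standard;
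see \cite{OS}, and see \cite{ASS} for the related eigendiscriminant. The
algebraic dependence of $N+1$ polynomials in $N$ variables, and its proof by
counting, are classical (cf.\ \cite{Perron}). Such relations have been used for
elimination before, for instance in \cite{Jelonek,Kayal}. Our contribution is to
combine these ideas into a proof that needs no theorem of algebraic geometry or
differential topology.

Section \ref{sec2} contains the definitions and the counting lemma, and
Section \ref{sec3} proves the theorem.

\section{Preliminaries}\label{sec2}

A point $u\in\mS^{n-1}$ satisfies the first order necessary condition for
\eqref{pop} if $\nabla f(u)=\lambda u$ for some $\lambda\in\mR$. Such a point is
an \emph{SONC point} if it also satisfies the second order necessary condition
\[
v^T\bigl(\nabla^2f(u)-\lambda I_n\bigr)v\geq0
\quad\text{for all } v\in u^\perp:=\{v\in\mR^n:u^Tv=0\}.
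\]
It is an \emph{SOSC point} if the inequality is strict for all nonzero
$v\in u^\perp$; this is the second order sufficient condition.

We identify a form of degree $d$ with the vector of its $N:=\binom{n+d-1}{d}$
coefficients. A property holds for \emph{generic} $f\in\mR[x]_{=d}$ if it holds
off the zero set of a nonzero real polynomial in these coefficients. In
particular, it then holds off a closed set of Lebesgue measure zero.

The following lemma is the only general fact we need.

\begin{lemma}\label{lem:count}
Let $P_1,\dots,P_N,Q\in\mQ[t_1,\dots,t_N]$ with $Q\neq0$, and write
$P=(P_1,\dots,P_N)$. There is a nonzero $g\in\mZ[z_1,\dots,z_N]$ such that
$g(P(t))=0$ for every $t\in\mC^N$ with $Q(t)=0$.
\end{lemma}

\begin{proof}
Choose an integer $D\geq1$ that bounds the degrees of $P_1,\dots,P_N,Q$. The
$m^{N+1}$ products $P_1^{k_1}\cdots P_N^{k_N}Q^{k}$ with exponents in
$\{0,\dots,m-1\}$ have degree less than $(N+1)Dm$. Hence they lie in a
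$\mQ$-vector space of dimension at most $((N+1)Dm)^N$, and for large $m$ they
are linearly dependent. Clearing denominators and collecting powers of $Q$, we
get
\[
g_r(P)\,Q^r+g_{r+1}(P)\,Q^{r+1}+\dots+g_{m-1}(P)\,Q^{m-1}=0
\]
for some $r\geq 0$ and $g_k\in\mZ[z_1,\dots,z_N]$ with $g_r\neq0$. Since
$Q\neq0$, we may cancel $Q^r$ in $\mQ[t]$. This shows that $Q$ divides
$g_r(P)$, so we can take $g=g_r$.
\end{proof}

\section{Main result}\label{sec3}

Call a form $f$ of degree $d$ \emph{degenerate} if there are nonzero
$u,y\in\mC^n$ and $\lambda,\mu\in\mC$ with
\begin{equation}\label{deg}
\nabla f(u)=\lambda u,\qquad
\bigl(\nabla^2f(u)-\lambda I_n\bigr)y=\mu u,\qquad u^Ty=0.
\end{equation}
We begin with an observation from \cite[Lemma 3.1]{Huang}.

\begin{lemma}\label{lem:opt}
If \eqref{pop} has an SONC point that is not an SOSC point, then $f$ is
degenerate.
\end{lemma}

\begin{proof}
Let $u$ be such a point, with multiplier $\lambda$, and put
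$M=\nabla^2f(u)-\lambda I_n$. Some nonzero $y\in u^\perp$ has $y^TMy=0$. For all
$v\in u^\perp$ and $s\in\mR$,
\[
0\leq(y+sv)^TM(y+sv)=2s\,v^TMy+s^2\,v^TMv,
\]
which forces $v^TMy=0$. Thus $My$ is a multiple of $u$, and \eqref{deg} holds.
\end{proof}

The next proposition is the core of the proof.

\begin{prop}\label{prop:hyp}
There is a nonzero polynomial $\psi\in\mZ[z_1,\dots,z_N]$ such that $\psi(f)=0$
for every degenerate form $f$ of degree $d$.
\end{prop}

\begin{proof}
By homogeneity, \eqref{deg} is preserved when $(u,\lambda,\mu)$ is replaced by
$(cu,c^{d-2}\lambda,c^{d-3}\mu)$ with $c\neq0$. So a degenerate form has a
solution with $u_i=1$ for some $i$. It suffices to find, for each $i$, a nonzero
integer polynomial $\psi_i$ vanishing on the forms with such a solution, and to
take $\psi=\psi_1\cdots\psi_n$. By symmetry we may assume $i=1$.

\smallskip
(1) \emph{Solve for the coefficients.} Write
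\[
f=a_1x_1^d+\sum_{j=2}^na_jx_1^{d-1}x_j+h,
\]
where $h$ is a combination of the other $N-n$ monomials. At
$u=(1,u_2,\dots,u_n)$, the equation $\nabla f(u)=\lambda u$ reads
\begin{equation}\label{solve}
a_j=\lambda u_j-\partial_jh(u)\quad(2\leq j\leq n),\qquad
d\,a_1=\lambda-\partial_1h(u)-(d-1)\sum_{j=2}^na_ju_j.
\end{equation}
Let $t=(h,u_2,\dots,u_n,\lambda)$, a list of $(N-n)+(n-1)+1=N$ free variables.
The formulas \eqref{solve} determine $a_2,\dots,a_n$ and then $a_1$. Hence
$\nabla f(u)=\lambda u$ is equivalent to $f=f_t$, where $f_t$ is a form whose
$N$ coefficients are polynomials $P_1,\dots,P_N\in\mQ[t]$.

\smallskip
(2) \emph{Evaluate one determinant.} Define $Q\in\mQ[t]$ by
\begin{equation}\label{Q}
Q(t)=\det\begin{bmatrix}\nabla^2f_t(u)-\lambda I_n&u\\u^T&0\end{bmatrix}.
\end{equation}
For $h=0$, $u=(1,0,\dots,0)$ and $\lambda=-1$, the formulas \eqref{solve} give
$f_t=-x_1^d/d$. The upper left block is then
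$\operatorname{diag}(2-d,1,\dots,1)$, so
\[
Q(t)=\det\begin{bmatrix}2-d&1\\1&0\end{bmatrix}=-1.
\]
Thus $Q$ is not the zero polynomial.

\smallskip
(3) \emph{Count.} Lemma \ref{lem:count} gives a nonzero integer polynomial
$\psi_1$ such that $\psi_1(f_t)=0$ whenever $Q(t)=0$. Suppose that $f$ satisfies
\eqref{deg} with $u_1=1$, and let $t\in\mC^N$ be the corresponding list. Then
$f=f_t$ by step (1). The matrix in \eqref{Q} annihilates the nonzero vector
$(y,-\mu)$, so $Q(t)=0$. Therefore $\psi_1(f)=0$.
\end{proof}

We can now conclude.

\begin{thm}\label{thm:main}
If $f\in\mR[x]_{=d}$ is not degenerate, then all SONC points of \eqref{pop} are
SOSC points. A generic $f\in\mR[x]_{=d}$ is not degenerate, so this conclusion
holds generically.
\end{thm}

\begin{proof}
The first assertion is Lemma \ref{lem:opt}. By Proposition \ref{prop:hyp}, no
$f$ with $\psi(f)\neq0$ is degenerate, which gives the second.
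\end{proof}

Theorem \ref{thm:main} is \cite[Theorem 3.4]{Huang} at full strength. The
hypothesis there is written $\phi(f)\neq0$, where the eliminant $\phi$ is
constructed to vanish at a real form $f$ exactly when
\[
\operatorname{rank}\begin{bmatrix}\nabla f(u)&u&0\\
\nabla^2f(u)y&y&u\end{bmatrix}\leq2,\qquad u^Ty=0
\]
for some nonzero $u,y\in\mC^n$. The last two columns are independent because
$u\neq0$. So the rank condition says that the first column is a combination of
them, and the system is just \eqref{deg}. Hence $\phi(f)\neq0$ means precisely
that $f$ is not degenerate. Our proof makes no use of $\phi$, but it shows that
$\phi(f)\neq0$ for every real $f$ with $\psi(f)\neq0$. In particular it recovers
the fact that $\phi$ is not identically zero \cite[Lemma 3.3]{Huang}.

As in \cite{Huang}, the theorem answers Lasserre's question and yields finite
convergence. The $k$th bound in Lasserre's hierarchy for \eqref{pop} is the
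supremum of all $\gamma\in\mR$ such that $f-\gamma=\sigma+q\cdot(1-x^Tx)$, where
$\sigma$ is a sum of squares with $\deg\sigma\leq2k$ and $q\in\mR[x]$ has degree
at most $2k-2$. Finite convergence means that this bound equals the minimum of
\eqref{pop} for all large $k$.

\begin{corollary}
For generic $f\in\mR[x]_{=d}$, the local minimizers of \eqref{pop} are exactly
its SONC points, and Lasserre's hierarchy for \eqref{pop} converges finitely.
\end{corollary}

\begin{proof}
Every local minimizer is an SONC point, and every SOSC point is a local
minimizer \cite[Proposition 2.1]{Lashom}. By Theorem \ref{thm:main}, the three
notions coincide for generic $f$. Nie's theorem \cite[Theorem 1.1]{Nie} states
that the hierarchy converges finitely if the constraints are archimedean and if
the linear independence constraint qualification, strict complementarity and
the second order sufficient condition hold at every global minimizer. The single
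constraint $1-x^Tx=0$ is archimedean and has nonzero gradient on $\mS^{n-1}$.
Strict complementarity is vacuous without inequality constraints. So Nie's
theorem applies.
\end{proof}

We end by illustrating the construction for $n=d=2$. Let
$f=a_1x_1^2+a_2x_1x_2+bx_2^2$ and $u=(1,s)$, so that $t=(b,s,\lambda)$. With
$w=\lambda-2b$, equations \eqref{solve} and \eqref{Q} give
\[
a_2=ws,\qquad 2a_1=\lambda-ws^2,\qquad Q=w(1+s^2)^2.
\]
Then $(a_1-b)^2+a_2^2=\frac14wQ$, so one can take $\psi_1=(a_1-b)^2+a_2^2$. This
is the discriminant of the characteristic polynomial of the symmetric matrix of
$f$, and it vanishes exactly when that matrix has a repeated eigenvalue.

\end{document}
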